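# Lower Bounds for Stochastic Bisimulation of Linear Control Systems with Finitely Valued Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pola, Manes, van der Schaft and Di Benedetto reduced the checking of a stochastic bisimulation relation between linear systems with Gaussian disturbances to linear algebra. We study how far the Gaussian assumption can be relaxed. Their rank condition remains the correct one whenever the disturbance law has a nonzero absolutely continuous part. In contrast, fix any rational scalar law with finitely many atoms, at least two, such as a fair coin. For rational systems without eigenvalues on the unit circle, checking a given total relation is then PSPACE-complete, and a relation between systems of order at most $n$ can be valid for $2^{n^c}$ steps, with $c>0$, before it fails. For stable rational systems the problem is polynomial with two atoms and PSPACE-complete with three. With three atoms it is also PSPACE-hard to tell whether a stable system reduces to order one or cannot be reduced at all. As a by-product, it is PSPACE-complete to decide whether an integer polynomial without roots on the unit circle has a nonzero multiple with coefficients in $\{-1,0,1\}$.

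## 1. Introduction

Bisimulation allows a model to be replaced by a smaller one in verification and control design, and much of its value lies in the ease with which it can be checked. Building on probabilistic bisimulation [11] and on the geometric theory for non-deterministic linear systems [14], the paper [13] introduced stochastic bisimulation for discrete-time linear systems with possibly degenerate Gaussian disturbances.

That definition has two distinctive features: it refers to the support of the state, and it is imposed at all times. Nevertheless, [13, Theorem 4.11] turns it into a few matrix identities and one rank condition, which says that the relation collapses no direction reachable from the noise.

The definition makes sense for any disturbance law, and it is natural to ask whether a comparable test exists in general. The answer depends on:

- the disturbance law, which may be *non-singular* (it has a nonzero absolutely continuous part) or *finite* (it is supported on finitely many points);
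- the dynamics, which may be *stable* (all eigenvalues lie in the open unit disc) or only *hyperbolic* (no eigenvalue lies on the unit circle).

Table 1 collects our results.

| Disturbance law | Systems | Checking a total relation |
|---|---|---|
| non-singular | arbitrary | one-step conditions and the rank condition of [13] |
| at most two atoms | rational, stable | polynomial time |
| any fixed finite rational scalar law with at least two atoms | rational, hyperbolic | PSPACE-complete |
| two independent copies of such a law, or a fixed law with three atoms in the plane | rational, stable, orders 2 and 1 | PSPACE-complete |

*Table 1. Dependence on the disturbance law.*

Thus, unless P = PSPACE, there is no efficient test once a Gaussian is replaced by a rational quantization with finitely many levels, however fine. We also prove an unconditional bound. In [13, Example 3.7] a relation satisfies the definition at time 1 and violates it at time 2. For non-singular laws, a violation between systems of order at most $n$ always appears by time $n$. With one fair coin and matrix entries from a fixed finite set, it can be delayed beyond time $2^{n^c}$.

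The main difficulty is that a single coin leaves no room to encode a computation in the disturbance alphabet. Everything must be placed in one characteristic polynomial, and all multiples of this polynomial must be controlled. We achieve this with flat Littlewood polynomials.

Section 2 fixes notation and Section 3 recalls the equivalence notion. Section 4 gives geometric conditions and upper bounds. Section 5 proves the lower bounds, and Section 6 applies them to model reduction. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2. Notation and preliminary definitions

For a polynomial $p$ we write $p_t$ for the coefficient of $X^t$, with $p_t=0$ for $t<0$. The norms $\|p\|_1,\|p\|_2,\|p\|_\infty$ are those of the coefficient sequence. Given a finite set $\Delta\subset\mathbb Z$ containing $0$, a *$\Delta$-multiple* of $f$ is a nonzero polynomial with coefficients in $\Delta$ that is divisible by $f$ in $\mathbb Q[X]$.

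A finite law is *rational* if its atoms and their probabilities are rational. In computational statements numbers are written in binary, and matrices, polynomials and finite laws are listed in full. The symbol $\mathrm{poly}$ denotes a polynomial in the input length. Probability measures are completed, so that linear images of Borel sets are measurable. Equality in law is denoted by $\sim$.

A *corridor tiling instance* consists of a finite set of square tiles with coloured edges, a bottom and a top word of $W$ colours each, a left colour and a right colour. A *solution of height* $H\ge1$ is an array of tiles with $W$ columns and $H$ rows, in which adjacent edges agree and the boundary has the prescribed colours.

Besides textbook facts, we use two published results.

**Theorem 2.1** ([5, 15]). *Deciding whether a corridor tiling instance has a solution is PSPACE-complete.*

**Theorem 2.2** ([3, Theorem 1.1]). *There are constants $c_2>c_1>0$ such that for every $n\ge2$ some polynomial $\phi$ of degree $n$ with coefficients $\pm1$ satisfies $c_1\sqrt n\le|\phi(z)|\le c_2\sqrt n$ for all $|z|=1$.*

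## 3. Equivalence notions

We consider systems
$$
\Sigma_i:\qquad x_i(t+1)=A_ix_i(t)+B_iu(t)+G_iw_i(t),\qquad y_i(t)=C_ix_i(t),\qquad i=1,2,
$$
of order $n_i$. The input $u$ is deterministic, and the $w_i(t)$ are independent with a common law $\eta_i$ on $\mathbb R^{l_i}$. We omit the output noise of [13]. In that paper $\eta_i$ is Gaussian with identity covariance, hence non-singular, and degeneracy is expressed through $G_i$.

A subspace $\mathcal R\subseteq\mathbb R^{n_1}\times\mathbb R^{n_2}$ is *total* if it projects onto both factors. It can then be written as
$$
\mathcal R=\ker\,[R_1\;\;-R_2],
$$
with $R_1$ and $R_2$ of full row rank. We put $\mathcal R(Y)=R_2^{-1}(R_1Y)$.

**Definition 3.1** ([13, Definition 3.6]). A total subspace $\mathcal R$ is a *stochastic bisimulation relation* if the following hold for all pairs of initial states in $\mathcal R$ and all inputs.

(i) For every $t\in\mathbb N$ and every Borel set $Y\subseteq \mathbb R^{n_1}$,
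$$
\mathbf P\big(x_1(t)\in Y\big)=\mathbf P\big(x_2(t)\in\mathcal R(Y\cap\operatorname{supp}x_1(t))\big).
$$

(ii) The same holds with the two systems interchanged.

(iii) The output processes satisfy $y_1\sim y_2$.

We write $\Sigma_1\cong_{\rm b}\Sigma_2$ if such a relation exists.

The rank condition of [13, Theorem 4.11] is
$$
\mathcal G_i\cap\ker R_i=\{0\},\qquad\text{where }\ \mathcal G_i=\operatorname{Im}\,[G_i\;\;A_iG_i\;\cdots\;A_i^{n_i-1}G_i].\tag{$h_5$}
$$
For finite laws it is no longer necessary.

**Example 3.2.** Let $\Sigma_1$ be
$$
x(t+1)=\tfrac12x(t)+w(t),\qquad z(t+1)=w(t),\qquad y=x,
$$
and obtain $\Sigma_2$ by deleting $z$. Relate states that have the same $x$. Since $\mathcal G_1=\mathbb R^2$, condition $(h_5)$ fails.

If $w=\pm1$, then $x(0)$ and $x(t)$ determine $z(t)$ for $t\ge1$, and Theorem 4.1 below shows that the relation is a stochastic bisimulation. If $w$ is uniform on $\{-1,0,1\}$, the disturbance sequences $(1,0)$ and $(-1,1)$ give the same $x(2)$ and different $z(2)$, so (i) fails at time 2.

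## 4. Geometric conditions

Let $\xi_i(t)$ be the state of $\Sigma_i$ for zero initial state and zero input, and let $\mathcal S_i(t)$ be its support.

**Theorem 4.1.** *Suppose each $\eta_i$ is finite or non-singular. A total subspace $\mathcal R$ is a stochastic bisimulation relation if and only if:*

- $(g_1)$ *$R_1B_1=R_2B_2$, and there are $\bar A,\bar C$ with $R_iA_i=\bar AR_i$ and $C_i=\bar CR_i$ for $i=1,2$;*
- $(g_2)$ *$R_1G_1w_1(0)\sim R_2G_2w_2(0)$;*
- $(g_3)$ *$R_i$ is injective on $\mathcal S_i(t)$ for all $t$ and $i=1,2$.*

*If $\eta_i$ is non-singular, then $(g_3)$ and $(h_5)$ are equivalent for that index $i$.*

*Proof.* (Sufficiency) By $(g_1)$ and $(g_2)$, the processes $R_1x_1$ and $R_2x_2$ obey the same recursion, from the same initial state and with the same noise law. They therefore have the same law, which gives (iii).

The support of $x_1(t)$ is a translate of $\mathcal S_1(t)$, so $R_1$ is injective on it. With $Y'=Y\cap\operatorname{supp}x_1(t)$ we get
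$$
\mathbf P(x_1(t)\in Y)=\mathbf P(R_1x_1(t)\in R_1Y')=\mathbf P(R_2x_2(t)\in R_1Y'),
$$
which is (i). Condition (ii) is symmetric. At time $t$ this argument uses $(g_3)$ only at time $t$.

(Necessity) Applying (i) to $Y=R_1^{-1}(Z)$ gives $\mathbf P(R_1x_1(t)\in Z)\le\mathbf P(R_2x_2(t)\in Z)$ for all Borel sets $Z$. Taking complements yields $R_1x_1(t)\sim R_2x_2(t)$, as in [13, Lemma 4.3]. At $t=1$, with zero initial states and input, this is $(g_2)$.

No probability law is invariant under a nonzero translation. Hence $R_1(A_1x_1+B_1u)=R_2(A_2x_2+B_2u)$ for all $(x_1,x_2)\in\mathcal R$ and all $u$. Also $C_1x_1=C_2x_2$ on $\mathcal R$, by (iii) at time 0. These identities give $(g_1)$.

For $(g_3)$ it suffices to treat $i=1$. By (i),
$$
Y\subseteq Y^+\subseteq\mathcal S_1(t),\quad R_1Y=R_1Y^+\quad\Longrightarrow\quad\mathbf P(\xi_1(t)\in Y^+\setminus Y)=0.\tag{4.1}
$$
If $\eta_1$ is finite, every point of $\mathcal S_1(t)$ is an atom, and injectivity follows.

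Let $\eta_1$ be non-singular, and suppose $0\ne v\in\mathcal G_1\cap\ker R_1$. The vector $\xi_1(n_1)$ is the image of $(w_1(0),\dots,w_1(n_1-1))$ under a linear map onto $\mathcal G_1$. Its law therefore dominates a nonzero measure with a density $\varphi$ on $\mathcal G_1$. The set $F=\{\varphi>0\}\cap\mathcal S_1(n_1)$ has positive Lebesgue measure in $\mathcal G_1$, and so does $F\cap(F-\epsilon v)$ for small $\epsilon>0$.

Choose in the latter set a compact $Y$ of positive measure and diameter less than $\epsilon\|v\|$. Then $Y^+=Y\cup(Y+\epsilon v)$ contradicts (4.1). Thus $(h_5)$ holds, and it implies $(g_3)$ because $\mathcal S_1(t)\subseteq\mathcal G_1$. The same set $Y$ shows that $(g_3)$ fails whenever $(h_5)$ does. ∎

For non-singular laws, the necessity proof uses only times up to $\max(n_1,n_2)$. Note also that $(g_1)$, and $(g_3)$ for $i=1$, were derived without any assumption on $\eta_2$.

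Now let the laws be finite and all data rational. Conditions $(g_1)$ and $(g_2)$ can be checked in polynomial time, so we assume them and drop the index $i$. Let $S$ be the support of $\eta$ and put $E=G(S-S)$. Then $(g_3)$ fails at time $t$ exactly when there is a *witness of length $t$*, that is, a sequence
$$
x_0=0,\qquad x_{j+1}=Ax_j+d_j,\quad d_j\in E,\qquad\text{with }Rx_t=0\text{ and }x_t\ne0.
$$

**Proposition 4.2.** *For rational hyperbolic systems with finite rational laws, checking a rational total relation is in PSPACE. If a witness exists, there is one of length at most $2^{\rm poly}$.*

*Proof.* The matrix $\bar A$ is hyperbolic, since it represents $A$ on a quotient space. Given a witness, put $Z(X)=\sum_{j\le t}Rx_jX^j$ and $\chi(X)=\det(I-X\bar A)$. Since $Rx_0=Rx_t=0$,
$$
\chi Z=\operatorname{adj}(I-X\bar A)\sum_{j<t}Rd_jX^{j+1}.
$$
So there is a positive integer $N_0\le2^{\rm poly}$, independent of the witness, such that $N_0\chi$ and $N_0\chi Z$ have integer coefficients of modulus at most $2^{\rm poly}$. The content of $N_0\chi$ divides $N_0\chi(0)=N_0$. By Gauss's lemma, $N_0Z$ has integer coefficients.

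On the unit circle, the Laurent coefficients of $1/\chi$ have absolute sum at most $\prod_\lambda|1-|\lambda||^{-1}$, where $\lambda$ runs over the eigenvalues of $\bar A$. This product is at most $2^{\rm poly}$, because $1-|\lambda|^2$ is a nonzero eigenvalue of the rational matrix $I-\bar A\otimes\bar A$. Hence the coefficients of $Z$ are bounded by $2^{\rm poly}$. Every $Rx_j$ thus lies in a fixed grid $V$ of $2^{\rm poly}$ points, each of polynomial bit length.

For $z\in V$, let $\mathcal L_t(z)$ be the affine hull of the points $x$ with $Rx=z$ that the recursion can reach in at most $t$ steps while its image under $R$ stays in $V$. The family $\mathcal L_{t+1}$ is determined by $\mathcal L_t$, and each member can grow at most $n+1$ times. So the family is constant from time $(n+1)|V|$ on. A witness exists exactly when some $\mathcal L_t(0)\ne\{0\}$, which proves the length bound.

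Let $N_1$ be a common denominator of $A$ and $E$. For a witness of this length, $N_1^tx_t$ is a nonzero integer vector with at most $2^{\rm poly}$ bits. It is nonzero modulo some $m\le2^{\rm poly}$, since $\operatorname{lcm}(1,\dots,m)\ge2^{m-1}$. A nondeterministic algorithm guesses $m$ and then the $d_j$ one at a time. It stores only $j$, the point $Rx_j\in V$, and $N_1^jx_j$ modulo $m$. Savitch's theorem completes the proof. ∎

**Proposition 4.3.** *For rational stable systems whose laws are rational with at most two atoms, a rational total relation can be checked in polynomial time.*

*Proof.* Here $E=\{0,\pm g\}$. A witness amounts to a polynomial $p$ with coefficients in $\{0,\pm1\}$ such that $p(\bar A)Rg=0$ and $p(A)g\ne0$.

Let $\mu$ be the monic polynomial of least degree with $\mu(\bar A)Rg=0$. If such a $p$ exists, then $\mu$ divides $p$ and so has integer coefficients. Its roots lie in the open unit disc, which forces $\mu=X^j$ for some $j\le n$. Thus $RA^jg=0$ and $A^jg\ne0$. Conversely, any such $j$ gives the witness $p=X^j$. It suffices to test $j=0,\dots,n$. ∎

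## 5. Lower bounds

### 5.1. Some technical lemmas

We first express tilings through simultaneous bounds on several products.

**Lemma 5.1.** *From a corridor tiling instance one can compute in polynomial time $g_1=1,g_2,\dots,g_K\in\mathbb Z[X]$, with $\|g_a\|_\infty\le2$, such that the instance is solvable if and only if some nonzero $r\in\mathbb Z[X]$ satisfies*
$$
\|rg_a\|_\infty\le1,\qquad a=1,\dots,K.\tag{5.1}
$$
*Every such $r$ has degree at least $H-1$, where $H$ is the least height of a solution.*

*Proof.* A *label* consists of a tile, a column $c\in\{1,\dots,W\}$ and two flags, *first* and *last*. We require the tile to match the left colour if $c=1$, the right colour if $c=W$, the $c$-th bottom colour if *first* is set, and the $c$-th top colour if *last* is set.

A *rule* $(e,i,\mathcal T)$ says that if cell $j\in\mathbb Z$ has label $e$, then cell $j+i$ has a label in $\mathcal T$. A label $e$ with column $c$ has the following rules.

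- For $i=\pm1$ with $1\le c+i\le W$, the set $\mathcal T$ consists of the labels with column $c+i$, the same flags, and a tile that matches on that side.
- For $i=W$ if *last* is not set, and for $i=-W$ if *first* is not set, $\mathcal T$ consists of the labels with column $c$ and a tile that matches above or below, respectively.

A *configuration* assigns one label to each cell of a nonempty finite subset of $\mathbb Z$ and obeys all rules. Writing a solution row by row gives a configuration. Conversely, a configuration splits into complete rows with constant flags, and its leftmost row has *first* set. Moving from that row by $W$ cells at a time until *last* is set gives a solution.

Identify the labels with the odd numbers $1,3,\dots,2N-1$, and put $Q=8N$. For all $t\in\mathbb Z$, impose

- (a) $|r_t|\le1$;
- (b) $|r_t+r_{t+2i}|\le1$ for $1\le i<N$;
- (c) $\big|2r_t-\sum_e(r_{t+e}+r_{t-e})\big|\le1$, where $e$ runs over all labels;
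- (d) for every rule $(e,i,\mathcal T)$,
$$
|r_t+r_{t+e}-r_{t+iQ}|\le1,\qquad\Big|r_t+r_{t+e}-\sum_{e'\in\mathcal T}r_{t+iQ+e'}\Big|\le1 .
$$

Each of these inequalities, taken over all $t$, has the form $\|rg\|_\infty\le1$ with $\|g\|_\infty\le2$. This defines the $g_a$.

Given a configuration, shift it to nonnegative cells. Put $r_{jQ}=r_{jQ+e}=1$ when cell $j$ has label $e$, and let all other coefficients be zero. Ones from different cells are more than $6N$ apart, and the two ones of a cell have positions of opposite parity. Hence (a) and (b) hold, and each sum over labels in (c) and (d) equals 0 or 1. The sum in (c) equals 1 whenever $r_t=1$, so (c) holds. Condition (d) could fail only if $r_t=r_{t+e}=1$. In that case $t=jQ$ and cell $j$ has label $e$, so the subtracted term equals 1 by the rule.

Conversely, let $r\ne0$ satisfy (a)–(d). After a shift and a change of sign, its first nonzero coefficient is $r_0=1$. By (a) and (c), $r_e=1$ for some label $e$. Give cell $j$ the label $e$ whenever $r_{jQ}=r_{jQ+e}=1$. Cell 0 receives a label, no cell receives two by (b), and the rules hold by (a) and (d). This is a configuration, so the instance is solvable and $r$ has at least $H$ nonzero coefficients. ∎

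The next lemma bounds a quotient on every window, independently of its degree.

**Lemma 5.2.** *Let $f$ have degree at most $\nu$, where $\nu\ge1$, and satisfy $0<\alpha\le|f|\le\beta$ on the unit circle. Put $\Lambda=2\nu\beta/\alpha$. If $q$ is a polynomial with $\|qf\|_\infty\le k$, then for every $\tau\in\mathbb Z$,*
$$
\sum_{|t-\tau|\le\Lambda}|q_t|^2\le\frac{32k^2\Lambda}{\alpha^2}.
$$

*Proof.* On complex polynomials define $\Omega\theta=\theta+\frac{\mathrm i}{\Lambda}(X\theta'-\tau\theta)$. This operator multiplies the coefficient of $X^t$ by $1+\mathrm i(t-\tau)/\Lambda$. It is therefore invertible, and $\Omega^{-1}$ does not increase $\|\cdot\|_2$. For $\theta=\Omega^{-1}q$, the product rule gives
$$
\Omega(f\theta)=fq+\frac{\mathrm i}{\Lambda}Xf'\theta .
$$
Bernstein's inequality gives $|f'|\le\nu\beta$ on the unit circle. By Parseval's identity,
$$
\alpha\|\theta\|_2\le\|f\theta\|_2\le\|\Omega^{-1}(fq)\|_2+\frac\alpha2\|\theta\|_2 .
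$$
Moreover, since $\Lambda\ge2$,
$$
\|\Omega^{-1}(fq)\|_2^2\le k^2\sum_{j\in\mathbb Z}\frac1{1+j^2/\Lambda^2}\le k^2(1+\pi\Lambda)\le4k^2\Lambda .
$$
Thus $\|\theta\|_2^2\le16k^2\Lambda/\alpha^2$. Finally, $|q_t|^2\le2|\theta_t|^2$ when $|t-\tau|\le\Lambda$. ∎

### 5.2. Multiples with prescribed coefficients

We now merge the conditions (5.1) into one. If the $g_a$ are placed in different residue classes of exponents modulo $L$, a multiplier $r(X^L)$ meets each condition separately. A general multiplier, however, can mix residue classes and exploit cancellation. We prevent this by adding a long flat polynomial, which forces every admissible multiplier to be sparse, and by repeating each $g_a$ more often than a sparse multiplier can cancel.

**Proposition 5.3.** *Fix a finite set $\Delta=-\Delta\subset\mathbb Z$ with $0\in\Delta$ and $\gcd\Delta=1$, and put $k=\max\Delta$. From $g_1,\dots,g_K$ as in Lemma 5.1 one can compute in polynomial time an integer $L$ and $f\in\mathbb Z[X]$ such that:*

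1. *$f(0)\ne0$, $\|f\|_\infty\le2k$, $f$ has no root on the unit circle, and $f_t=0$ for $t\equiv-1\pmod L$;*
2. *if $r\in\mathbb Z[X]$ is nonzero and satisfies (5.1), then $r(X^L)f$ is a $\Delta$-multiple of $f$;*
3. *if $p$ is any $\Delta$-multiple of $f$, then some nonzero $r\in\mathbb Z[X]$ with $\deg r\le\deg p$ satisfies (5.1).*

*Proof.* **Step 1: the flat part.** By Theorem 2.2, we can fix once and for all an integer $s\ge2$ and a polynomial $v$ with $s^{40}$ coefficients $\pm1$ such that $s^{19}\le|v|\le s^{21}$ on the unit circle.

Let $M$ be the maximum of $K$ and of all the numbers $\deg g_a+1$ and $\|g_a\|_1$. Let $\sigma=s^\ell$ be the least power of $s$ with $\sigma\ge2^{12}M|\Delta|$, so that $\sigma=O(M)$. Put
$$
D=\sigma^{40},\qquad L=3D,\qquad\rho=\sigma^{12},\qquad J=K\rho\le\sigma^{13}.
$$
The polynomial $\phi=\prod_{i=0}^{\ell-1}v(X^{s^{40i}})$ has $D$ coefficients, all $\pm1$, and $\sigma^{19}\le|\phi|\le\sigma^{21}$ on the unit circle. Let $\psi$ be a polynomial of degree less than $|\Delta|$ whose coefficients list $\Delta$. Set
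$$
b=k\phi+X^{2D}\psi .
$$
Its coefficients lie in $\Delta$, and $\deg b<L-1$.

**Step 2: positions.** For $1\le j\le J$ put $c_j=D+2Jj^2+j$. Since $3J^3<D$, we have $D<c_j<2D$. We claim that
$$
\text{the differences }c_j-c_{j'},\ j\ne j',\text{ are pairwise distinct modulo }L.\tag{5.2}
$$
They lie in $(-D,D)$, so congruent differences are equal. A difference determines $j-j'$ through its residue modulo $2J$. It then determines $j^2-j'^2$, and hence the pair $(j,j')$.

Split $\{1,\dots,J\}$ into sets $I_1,\dots,I_K$ of size $\rho$.

**Step 3: signs.** We choose $\varepsilon_j=\pm1$ so that, for all $a$ and all $d\in\mathbb Z$,
$$
\Big|\sum_{j\in I_a}\varepsilon_jb_{d+c_j}\Big|\le\frac{k\sigma^7}4 .\tag{5.3}
$$
The sum vanishes unless $|d|<L$. For fixed $a$, consider
$$
\Phi=\sum_{|d|<L}\ \sum_{\omega=\pm1}\ \prod_{j\in I_a}\Big(1+\frac{\omega\,\varepsilon_jb_{d+c_j}}{k\sigma^6}\Big).
$$
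This expression is affine in each $\varepsilon_j$, and it is at most $4L$ when all $\varepsilon_j$ are zero. Set the $\varepsilon_j$ to $\pm1$ one at a time without increasing $\Phi$. This takes polynomial time in exact arithmetic.

All the products are positive, so each ends up at most $4L$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $|I_a|=\sigma^{12}$. The left side of (5.3) is therefore at most $k\sigma^6(1+\ln4L)$. Since $1+\ln(12\sigma^{40})\le\sigma/4$ for $\sigma\ge2^{12}$, (5.3) follows.

**Step 4: the polynomial.** Define
$$
f=b+k\sum_{a=1}^K\sum_{j\in I_a}\varepsilon_jX^{c_j}g_a(X^L).
$$
The monomials of $b$ and the $J$ summands occupy pairwise different residue classes of exponents modulo $L$, and none occupies the class of $-1$. Hence $f(0)=\pm k$, $\|f\|_\infty\le2k$ and $\deg f<ML$. The coefficients of $f$ include all of $\Delta$, so $f$ is primitive. Also $\|f-k\phi\|_1\le k|\Delta|+kJM\le k\sigma^{15}$, which gives
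$$
\tfrac12k\sigma^{19}\le|f|\le2k\sigma^{21}\quad\text{on the unit circle}.\tag{5.4}
$$
This proves assertion 1.

In each residue class, the coefficient sequence of $r(X^L)f$ is that of $\delta r$ for some $\delta\in\Delta$, or that of $\pm k\,rg_a$. Since $g_1=1$, condition (5.1) places all these coefficients in $\Delta$. This proves assertion 2.

**Step 5: every multiplier is sparse.** Let $p=qf$ be a $\Delta$-multiple of $f$. By Gauss's lemma, $q\in\mathbb Z[X]$, so $|q_t|\le q_t^2$. Apply Lemma 5.2 with (5.4) and $\nu=ML$, for which $\Lambda=24M\sigma^{42}$. For every $\tau$ we obtain
$$
\sum_{|t-\tau|\le ML}|q_t|\le3072\,M\sigma^4\le\sigma^5.\tag{5.5}
$$

**Step 6: recovering the conditions.** Fix $a$, and put
$$
\hat g=g_a(X^L),\qquad\gamma(d)=\sum_{j\in I_a}\varepsilon_jf_{d+c_j}.
$$
Both $\gamma(d)$ and $\hat g_d$ vanish for $|d|>ML$. Substituting the definition of $f$ into $\gamma(d)$ gives three kinds of terms.

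- The part $b$ contributes at most $k\sigma^7/4$ in modulus, by (5.3).
- For each $j\in I_a$, the summand of $f$ with the same index contributes $k\hat g_d$. The total is $k\rho\hat g_d$.
- A summand with index $j'\ne j$ contributes only if $c_{j'}-c_j\equiv d\pmod L$. By (5.2) there is at most one such pair $(j,j')$, and it contributes at most $2k$ in modulus.

Therefore $|\gamma(d)-k\rho\hat g_d|\le k\sigma^7/2$. On the other hand,
$$
\Big|\sum_tq_t\,\gamma(\tau-t)\Big|=\Big|\sum_{j\in I_a}\varepsilon_jp_{\tau+c_j}\Big|\le k\rho .
$$
Combining these two estimates with (5.5) gives
$$
k\rho\,|(q\hat g)_\tau|\le k\rho+\sigma^5\cdot\frac{k\sigma^7}2=\frac32k\rho .
$$
As $(q\hat g)_\tau$ is an integer, $\|q\,g_a(X^L)\|_\infty\le1$ for every $a$.

Write $q=\sum_{c=0}^{L-1}X^cr^{(c)}(X^L)$. Each $r^{(c)}$ satisfies (5.1) and has degree at most $\deg p$, and at least one of them is nonzero. This proves assertion 3. ∎

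### 5.3. Lower bounds for stochastic bisimulation relations

**Theorem 5.4.** *Fix a finite rational law $\eta$ on the line with at least two atoms. Deciding whether a rational total relation between two rational systems is a stochastic bisimulation relation is PSPACE-complete in each of the following cases.*

- *(a) The systems are hyperbolic and both have the scalar disturbance law $\eta$.*
- *(b) The systems are stable, of orders 2 and 1, and both have the law $\eta\otimes\eta$.*
- *(c) The systems are stable, of orders 2 and 1, and both have the uniform law on $\{(0,0),(1,0),(0,1)\}$.*

*Hardness holds without control inputs and with a scalar output.*

*Proof.* Membership is Proposition 4.2. In cases (a) and (b), let $S$ be the support of $\eta$, and choose a rational $\kappa>0$ such that $\Delta=\kappa(S-S)$ consists of integers with greatest common divisor 1. In case (c), let $\kappa=1$ and $\Delta=\{0,\pm1\}$. Given a tiling instance, compute $f$ and $L$ by Lemma 5.1 and Proposition 5.3.

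We define below an observable system
$$
\Sigma_2:\qquad x(t+1)=\bar Ax(t)+\bar Gw(t),\qquad y=\bar Cx .
$$
The system $\Sigma_1$ has one further coordinate, $z(t+1)=w[1](t)$, where $w[1]$ is the first component of $w$. Take $R_1=[I\;\;0]$ and $R_2=I$. Conditions $(g_1)$ and $(g_2)$ hold, as does $(g_3)$ for $i=2$. We show that $\Sigma_1$ has a witness exactly when the tiling instance is solvable. Since PSPACE is closed under complement, Theorems 2.1 and 4.1 then give the result.

*Case (a).* Let $\bar A$ be multiplication by $X$ on $\mathbb R[X]/(f)$, in the monomial basis. Let $\bar G$ be the class of 1, and let $\bar C$ select the coefficient of $X^{\deg f-1}$. This companion system is observable and hyperbolic.

Up to the factor $\kappa$, the differences of points of $\mathcal S_1(t)$ are the pairs $(p\bmod f,\;p_0)$, where $p$ has coefficients in $\Delta$ and degree less than $t$. Since $f(0)\ne0$, any $\Delta$-multiple of $f$ can be divided by a power of $X$ to make $p_0\ne0$. Hence
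$$
\text{a witness of length }t\text{ exists}\iff f\text{ has a }\Delta\text{-multiple of degree less than }t.\tag{5.6}
$$
The claim follows from Lemma 5.1 and Proposition 5.3.

*Cases (b) and (c).* Put
$$
\bar A=\lambda=\frac1{k^2+k\|f\|_1+1},\qquad\bar G=[\,k\lambda^{L-1}\;\;f(\lambda)\,],\qquad\bar C=1 .
$$
These numbers have polynomial bit length. Let $\Gamma$ be $\kappa$ times the set of differences of atoms. In both cases,
$$
(\Delta\times\{0\})\cup(\{0\}\times\Delta)\subseteq\Gamma\subseteq\Delta\times\Delta .
$$
A witness amounts to a pair of polynomials $p,\tilde p$, with $(p_j,\tilde p_j)\in\Gamma$ for all $j$ and $p_0\ne0$, such that
$$
\Pi=kX^{L-1}p+f\tilde p
$$
vanishes at $\lambda$.

Suppose such a pair exists. If $\Pi$ were nonzero, the integer $1/\lambda$ would divide its leading coefficient. This is impossible because $\|\Pi\|_\infty<1/\lambda$. So $\Pi=0$, and $f$ divides $p$ because $f(0)\ne0$. The tiling instance is therefore solvable.

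Conversely, if it is solvable, take $r$ satisfying (5.1) with $r_0\ne0$, and put
$$
p=r(X^L)f,\qquad\tilde p=-kX^{L-1}r(X^L).
$$
By assertions 1 and 2 of Proposition 5.3, these polynomials have coefficients in $\Delta$ and disjoint sets of exponents. Hence $(p_j,\tilde p_j)\in\Gamma$ for all $j$. Since $\Pi=0$ and $p_0\ne0$, they give a witness. ∎

**Theorem 5.5.** *For every $\eta$ as in Theorem 5.4 there is $c>0$ with the following property. For infinitely many $n$ there are hyperbolic systems of orders $n$ and $n-1$, with scalar disturbance law $\eta$, and a total relation between them that satisfies (iii), satisfies (i) and (ii) at all times $t\le2^{n^c}$, and violates (i) at a later time. All matrix entries belong to a finite set of rationals depending only on $\eta$.*

*Proof.* For $i,j\in\{0,1\}$, take the tile with left colour $i$, bottom colour $j$, top colour $i+j\bmod2$ and right colour $ij$. Prescribe left colour 1, right colour 0, bottom word $0^W$ and top word $1^W$. Each row increments a binary counter without overflow, so the only solution has height $2^W-1$.

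Apply the construction of case (a). The order $n$ tends to infinity with $W$ and is bounded by a polynomial in $W$. The entries lie in a fixed finite set because $\|f\|_\infty\le2k$. By Lemma 5.1, Proposition 5.3 and (5.6), witnesses exist, but none is shorter than $2^W-1$. By the proof of Theorem 4.1, conditions (i) and (ii) hold at all times before the first witness, and (i) fails at that time. ∎

**Corollary 5.6.** *It is PSPACE-complete to decide whether an integer polynomial without roots on the unit circle has a $\{-1,0,1\}$-multiple, even if its coefficients are bounded by 2 in modulus. For some $c>0$ and infinitely many $n$, there is such a polynomial of degree $n$ that has $\{-1,0,1\}$-multiples, all of degree greater than $2^{n^c}$.*

*Proof.* Hardness follows from Lemma 5.1 and Proposition 5.3, and the degree bound from the counter above. For membership, remove powers of $X$ from the polynomial and use (5.6) and Proposition 4.2. ∎

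## 6. Model reduction

Let $n_{\rm b}(\Sigma)$ be the least order of a system $\Sigma'$ with $\Sigma\cong_{\rm b}\Sigma'$. We allow $\Sigma'$ to have real matrices and any disturbance law. For Gaussian systems, [13, Section 5] obtains minimal models by a Kalman-like decomposition, under assumptions on the eigenspaces. For finite laws, even a rough estimate of the minimal order is hard to obtain.

**Theorem 6.1.** *The following problems are PSPACE-hard.*

1. *For each fixed $n\ge2$, and a law as in Theorem 5.4(b) or (c): distinguish $n_{\rm b}(\Sigma)=1$ from $n_{\rm b}(\Sigma)=n$ among stable rational systems of order $n$.*
2. *For each fixed $\epsilon\in(0,1)$, and a law as in Theorem 5.4(a): distinguish $n_{\rm b}(\Sigma)\le n^\epsilon$ from $n_{\rm b}(\Sigma)=n$ among hyperbolic rational systems, where $n$ is the order of $\Sigma$.*

*Proof.* In the proof of Theorem 5.4, replace the coordinate $z$ of $\Sigma_1$ by a vector $z\in\mathbb R^h$ with
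$$
z(t+1)=Nz(t)+e_1w[1](t),\qquad Ne_1=0,\quad Ne_j=e_{j-1}\ \ (j>1).
$$
Call the result $\Sigma$. Its order is $n=n_2+h$. The disturbance reaches only the first coordinate of $z$, so the witnesses are the same as before. If the tiling instance is unsolvable, then $\Sigma\cong_{\rm b}\Sigma_2$.

Now let $\ker[R\;\;-R']$ be any total stochastic bisimulation relation between $\Sigma$ and some $\Sigma'$. The order of $\Sigma'$ is at least $\operatorname{rank}R$. By $(g_1)$, the subspace $\ker R$ is invariant and produces zero output. Since $\Sigma_2$ is observable, $\ker R$ lies in the $z$-space. In particular, $n_{\rm b}(\Sigma)\ge n_2$.

Every nonzero $N$-invariant subspace contains $e_1$. If the instance is solvable, two points of some support differ by a nonzero multiple of $e_1$. Condition $(g_3)$ then forces $\ker R=\{0\}$.

Thus $n_{\rm b}(\Sigma)=n$ for solvable instances, and $n_{\rm b}(\Sigma)=n_2$ otherwise. In cases (b) and (c) we have $n_2=1$ and take $h=n-1$. In case (a) we take $h=n_2^{\lceil1/\epsilon\rceil}$. ∎

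Taking $h=1$ shows that deciding $\Sigma_1\cong_{\rm b}\Sigma_2$, with no relation given, is also PSPACE-hard in all three cases of Theorem 5.4.

## 7. Connection with related literature

*Stochastic bisimulation.* Definition 3.1 and condition $(h_5)$ are due to [13], and Theorem 4.1 adapts the argument given there. Invariance of the relation is a hypothesis of [13, Theorem 4.11]. Our necessity proof shows that it is automatic for total relations, contrary to the remark following that theorem. The lower bounds do not conflict with the Gaussian test of [13], but limit its possible extensions.

*Multiples with restricted coefficients.* The problem in Corollary 5.6 asks for what is known as a Borwein multiple. Akiyama, Thuswaldner and Zaïmi [1, Theorem 3] construct a finite automaton for the representations of zero in an algebraic base with no conjugate of modulus one. Drungilas, Jankauskas and Šiurys [6], continuing work that goes back to Lau [12], give a decision algorithm for monic polynomials without roots on the unit circle. The grid $V$ in Proposition 4.2 is the same device, and the affine-hull argument is Karr's [9]. We know of no earlier hardness result for this problem. Corollary 5.6 determines its complexity.

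*Affine maps in one dimension.* The construction for Theorem 5.4(c) concerns coincidences among compositions of three affine maps with a common slope. For slope $1/3$, Kenyon [10] obtained a simple arithmetic criterion, whereas our slope is part of the input. Jaax and Kiefer [8] proved PSPACE-completeness of reachability for machines with one affinely updated register, where control states and arbitrarily many updates are available.

*Tools.* Flat polynomials come from [3], and the product in Step 1 of Proposition 5.3 is the recursive construction used in [4]. The positions in Step 2 are a variant of the Sidon sets of Erdős and Turán [7]. Step 3 is the method of conditional expectations [2]. The contribution here is their combination with Lemma 5.2, which turns many coefficient constraints into a single divisibility condition.

## 8. Conclusions and outlook

The rank condition of [13] extends to all non-singular disturbance laws. For every finite rational scalar law other than a point mass, checking a total relation between rational hyperbolic systems is instead PSPACE-complete, and no horizon polynomial in the order suffices. For stable rational systems, hardness begins at three atoms.

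The bounds are asymptotic, and we have not optimized the exponents. Three cases remain open here: decidability for finite laws when eigenvalues lie on the unit circle, stable systems with a fixed scalar law having three or more atoms, and singular laws with infinite support.
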